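\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the asymptotics of two linearity tests in boundary regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kampf and Meister proposed two tests for the hypothesis that the regression function in a model with
negative errors is affine, and studied their asymptotic size and power. We give a short proof of their
main results. Given one half of the sample, the leading term of the test statistic is a sum of independent
variables, so the classical Berry--Esseen inequality applies. The limiting variance is a third moment of
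the boundary estimator at a single point. The argument needs weaker assumptions than the original one.
It also shows that the variance constant, so far known only from simulation, equals $466/35$.
\end{abstract}

\section{Introduction}

In a \emph{boundary regression model} one observes
\[ Y_i=g(x_i)+\epsilon_i,\quad i=1,\dots,n, \]
at deterministic points $x_i\in[0,1]$. The errors are i.i.d., almost surely negative, and $0$ is the right
endpoint of their support. Estimation of $g$ is studied in \cite{HPS98}, \cite{HvK09} and \cite{JMR14}.
Unbiased estimators of functionals of a boundary are constructed in \cite{RS17} and \cite{RW19}, and
the latter paper uses them to test a simple hypothesis. On this basis Kampf and Meister \cite{KM20}
introduced a statistic $T$ and two tests $\varphi_1$, $\varphi_2$ for
\[ H_0:\ g\mbox{ is affine}\quad\mbox{vs.}\quad H_1:\ g\mbox{ is not affine}. \]
Their main results say that $\varphi_1$ keeps its level asymptotically, that the size of $\varphi_2$
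converges to the level, and that both tests are consistent.

The proof in \cite{KM20}, the only one we know of, works with the unconditional law of $T$. Asymptotic
normality comes from a central limit theorem for mixing sequences, a blocking construction, tail
estimates for the Lindeberg condition and a sharp Cram\'er--Wold theorem. The variance is identified
through vague convergence of point processes, a continuity theorem for a functional of point measures
and uniform integrability of block sums.

Our aim is a proof that needs none of these steps. It rests on three observations.
\begin{enumerate}
\item Given the even-indexed observations, the main part of $T$ is a sum of independent variables.
Dependence enters only through one application of Chebyshev's inequality to the conditional variance.
\item Fitting the affine function amounts to a projection of trace two, whose effect is negligible.
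\item The variance involves the boundary estimator at only one point at a time. Its law there is
determined by two independent minima, and the constant becomes a beta integral.
\end{enumerate}
The Berry--Esseen inequality is the most advanced tool used, and no result of \cite{KM20} is assumed.

Several ingredients have predecessors. Conditioning on one half of a split sample is a standard device.
The moment bound for $\hat g$ in Lemma~\ref{l:mom} and the conditional mean in \eqref{e:X} are obtained
essentially as in \cite{KM20}. The remark closing \cite[Appendix A.4]{KM20} observes that the conditional
variance dominates, but does not pursue this. For maximum likelihood estimators in Poisson models,
\cite{RS17} contains a self-normalised central limit theorem and \cite[Theorem 2.4]{RW19} a variance
formula of the same one-point type. A pointwise limit law for the estimator under random design is
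\cite[Theorem 1]{HvK09}. Describing the height of a convex hull by two extreme slopes is, as we recall it,
the idea behind the limit law in \cite{GMPS99}.

Section~\ref{s:meth} recalls the tests, and Section~\ref{s:asy} states the theorems and compares them
with those of \cite{KM20}. Section~\ref{s:disc} contains some numerical consequences. All proofs are
in the appendix.

\section{Methodology}\label{s:meth}

Let $n$ be even and let $h=h(n)$ be a bandwidth. As in \cite{KM20}, further observations are available
on both sides of $[0,1]$; we give them indices $i\le0$ and $i>n$. We write $\nu(J)$ for the number of all
design points in an interval $J$. The design is numbered in nondecreasing order, as is implicit in
\cite{KM20}. Hence the number of even-indexed points in $J$ differs from $\nu(J)/2$ by at most $1/2$.

The estimator of \cite{HvK09}, computed from the even-indexed observations, is
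\[ \hat g(x)=\min\big\{\ell(x) \mid \ell\mbox{ affine},\ \ell(x_j)\ge Y_j
   \mbox{ for all even $j$ with }|x_j-x|<h\big\}. \]
From now on $\sum_i$ runs over $i=1,3,\dots,n-1$, and vectors are indexed by these $i$. Put
$\hat g_i=\hat g(x_i)$ and $I_i=\mathbf 1_{\{Y_i\ge\hat g_i\}}$. Let $\Pi$ be the orthogonal projection of
$\mathbb R^{n/2}$ onto the vectors $(f(x_i))_i$ with $f$ affine. Let $\hat\gamma>0$ be an estimator of the
constant $\gamma$ in assumption (E) below. The test statistic is
\begin{equation}\label{e:T}
 T=\sum_i\hat g_i^2+\frac2{\hat\gamma}\sum_iY_iI_i-\big\|\Pi(\hat g+I/\hat\gamma)\big\|^2 .
\end{equation}
Expanding the last term in the orthogonal basis $(1)_i$, $(x_i-\bar x)_i$, where $\bar x=\frac2n\sum_ix_i$,
gives the formula in \cite[Section 2]{KM20}.

Let $\Phi$ be the standard normal distribution function and $z_q=\Phi^{-1}(q)$. For a level
$\lambda\in(0,1)$ the tests are
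\[ \varphi_1=\mathbf 1\Big\{T\ge z_{1-\lambda}\frac{\sqrt{8/C_x^3}}{\hat\gamma^2nh^{3/2}}\Big\},\qquad
   \varphi_2=\mathbf 1\Big\{T\ge z_{1-\lambda}\frac{\sqrt{A_1}}{\hat\gamma^2nh^{3/2}}\Big\}. \]
Here $C_x>0$ is the design constant from (D1) below. To define $A_1$, take independent Poisson processes
$\mathcal P^e$ and $\mathcal P^o$ of intensity $1/2$ on $\mathbb R\times(-\infty,0]$.\footnote{The intensity
is printed as $\gamma$ in Section 2 of \cite{KM20} and as $1/(2\gamma)$ in Appendix A.4, where the limit is
derived. Each rescaled half of the sample has intensity $\gamma/2$. For $\gamma=1$, the only value that
enters the test, this agrees with the appendix.} Let $\tilde g$ be the estimator above, computed from
$\mathcal P^e$ with bandwidth $1$. Then
\begin{equation}\label{e:A1}
 A_1=\sum_{l=1}^5\Cov(G_3,G_l),\qquad
 G_l=\frac12\int_{l-1}^l\tilde g(x)^2\,dx
   +2\sum_{\substack{(x,y)\in\mathcal P^o\\ l-1<x\le l}}y\,\mathbf 1_{\{y\ge\tilde g(x)\}} .
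\end{equation}

\section{Asymptotic behavior of the tests}\label{s:asy}

Throughout, $h\to0$ and $nh\to\infty$. Let $F$ be the distribution function of the errors. We use the
following assumptions.
\begin{itemize}
\item[(E)] There are $\gamma,\Gamma,C_F>0$ such that $|1-F(z)-\gamma|z||\le C_Fz^2$ and
$F(z)\le C_F|z|^{-\Gamma}$ for all $z<0$.
\item[(D1)] With $x$ ranging over $(-h,1+h/2)$,
\[ C_x:=\liminf_{n\to\infty}\,\inf_x\frac{\nu([x,x+h/2))}{nh}>0,\qquad
   \limsup_{n\to\infty}\,\sup_x\frac{\nu([x,x+h/2))}{nh}<\infty. \]
\item[(D2)] For some $H=o(h)$ we have $\nu([x,x+H))/(nH)\to1$ uniformly in $x\in(-h/2,1+h/2-H]$.
\item[(D3)] For large $n$ every interval $[x,x+h/2)$ with $x\in(-h,1+h/2)$ contains a design point, and
$\frac2n\sum_i\delta_{x_i}$ converges weakly to a measure $\mu$.
\item[(G)] $n^2h^3\to\infty$, and $\hat\gamma-\gamma=o_P(\sqrt h)$ under $H_0$.
\end{itemize}

\begin{theorem}\label{t:1}
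Assume (E), (D1) and (G), and let $\lambda\in(0,1/2]$. Under $H_0$,
\[ \limsup_{n\to\infty}\Pb(\varphi_1=1)\le\lambda. \]
\end{theorem}

\begin{theorem}\label{t:2}
We have $A_1=466/35$. Assume (E), (D2) and (G). Under $H_0$, $nh^{3/2}\,T\to\mathcal N(0,A_1\gamma^{-4})$
in distribution, and for every $\lambda\in(0,1)$
\[ \lim_{n\to\infty}\Pb(\varphi_2=1)=\lambda. \]
\end{theorem}

\begin{theorem}\label{t:3}
Assume (D3) and $1/\hat\gamma=O_P(1)$. Let $g:\mathbb R\to\mathbb R$ be continuous and not affine on the
support of $\mu$. Then $\Pb(\varphi_1=1)\to1$ and $\Pb(\varphi_2=1)\to1$.
\end{theorem}

These correspond to Theorems 5, 6 and 7 of \cite{KM20}. In the numbering of that paper, (E) is (7)--(8),
(D1) is (9)--(10), (D2) is (A1), and (D3) is (11) together with (A2). Assumption (G) is weaker than what is
required there. Indeed, their condition (G2), $\Ex(1/\hat\gamma-1/\gamma)^4=O((nh)^{-2})$, and their
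condition $nh^2\to\infty$ give $n^2h^3\to\infty$ and
$\hat\gamma-\gamma=O_P((nh)^{-1/2})=o_P(\sqrt h)$. Their independence condition (G1) and their tail
condition (G3) are not needed. In Theorem~\ref{t:3}, tightness of $1/\hat\gamma$ replaces a second moment
bound, and no regularity of $F$ is needed.

\begin{remark}\label{r:corr}
Two restrictions above do not appear in the statements of \cite{KM20}. Those statements are false without
them.

(i) The result on $\varphi_1$ is stated there for all $\lambda\in(0,1)$. For the equidistant design
$C_x=1/2$, so by Theorem~\ref{t:2} the size of $\varphi_1$ tends to $1-\Phi(z_{1-\lambda}\sqrt{64/A_1})$.
This exceeds $\lambda$ whenever $\lambda>1/2$.

(ii) Consistency is stated there for $g$ not affine on $[0,1]$, while the proof uses that the
$L^2(\mu)$-distance from $g$ to the affine functions is positive. The latter is our condition. The two
agree when $\mu$ has full support, in particular under (D1) or (D2). Remark~\ref{r:ex} gives a
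counterexample without full support.
\end{remark}

\section{Discussion and outlook}\label{s:disc}

The simulation in \cite[Section 4.1]{KM20} gave $A_1\approx13.7$ with a standard deviation of $0.25$.
This is compatible with the exact value $466/35=13.314\ldots$. With $13.7$ in place of $A_1$, the test
$\varphi_2$ at level $5\%$ has asymptotic size about $4.8\%$. For the equidistant design the asymptotic size of
$\varphi_1$ at the same level is about $0.016\%$, which quantifies how conservative this test is.

Like the original theorems, ours concern a general estimator $\hat\gamma$. We do not revisit the particular
estimator of \cite[Appendix A.7]{KM20}. Since (G) asks only for a rate in probability, $\hat\gamma$ may now
be computed from the whole sample. The split of the sample in the definition of $\hat g$, on the other
hand, is essential to our argument.

\appendix
\section{Proofs}

Put $e_j=-\epsilon_j>0$, $Q(t)=\Pb(e_1\le t)$, $N=nh$ and $\sigma=n^{-1}h^{-3/2}$. We always take $n$
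sufficiently large. Constants in $O(\cdot)$ are deterministic and do not depend on $n$, $i$ or $x$.

\subsection{Representations at finite sample size}

We have
\begin{equation}\label{e:min}
 T=\min_{f\text{ affine}}\ \sum_i\Big\{(\hat g_i-f(x_i))^2+\frac2{\hat\gamma}(Y_i-f(x_i))I_i\Big\}.
\end{equation}
Indeed, the terms involving $f$ are $\|f\|^2-2\langle f,\hat g+I/\hat\gamma\rangle$, and their minimum is
$-\|\Pi(\hat g+I/\hat\gamma)\|^2$. Adding an affine function to the data adds the same function to $\hat g$ and
leaves $I$ unchanged. By \eqref{e:min} it therefore leaves $T$ unchanged, for any given value of
$\hat\gamma$. So \emph{under $H_0$ we may and do assume $g=0$}.

Call $(x-h,x]$ and $[x,x+h)$ the half-windows at $x$. Let $M_-$ and $M_+$ be the largest even-indexed
observations in them. Then
\begin{equation}\label{e:sand}
 \min\{M_-,M_+\}\le\hat g(x)\le\max\{M_-,M_+\}.
\end{equation}
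For the upper bound take a horizontal line. For the lower bound, an admissible line has $\ell(x)\ge M_-$
if it is nondecreasing and $\ell(x)\ge M_+$ otherwise.

\subsection{Asymptotic behavior of the moments}\label{ss:mom}

In Subsections \ref{ss:mom}--\ref{ss:size} we assume $g=0$, (E), and one of (D1) and (D2). By (E) and
$Q\le1$, uniformly in $t\ge0$,
\begin{equation}\label{e:Q}
 Q(t)=\gamma t+O(t^2)\qquad\mbox{and}\qquad Q(t)=O(t).
\end{equation}
Under (D2), packing and covering with intervals of length $H$ gives
\begin{equation}\label{e:count}
 \nu(J)=n|J|+o(N)
\end{equation}
uniformly over intervals $J\subseteq(-h/2,1+h/2)$ of length $|J|\le4h$. Thus either design assumption has
the following consequences.
\begin{itemize}
\item Each half-window at each $x\in[0,1]$ contains at least $m$ even-indexed points, where $m\sim C_xN$
under (D1) and $m\sim N/4$ under (D2).
\item Each subinterval of $[0,1]$ of length at most $4h$ contains $O(N)$ design points. In particular all but
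$o(n)$ of $x_1,\dots,x_n$ lie in $[h,1-h]$.
\end{itemize}
Define
\[ D(x)=-\hat g(x)>0,\qquad D_i=D(x_i),\qquad s_n^2=\frac4{3\gamma}\sum_i\Ex D_i^3. \]

\begin{lemma}\label{l:mom}
For each $k\in\mathbb N$ we have $\sup_{x\in[0,1]}\Ex D(x)^k\le(2\,k!+o(1))(\gamma m)^{-k}$. Moreover
$s_n\asymp\sigma$ and $\frac4{3\gamma}\sum_iD_i^3=s_n^2(1+o_P(1))$.
\end{lemma}

\begin{proof}
Let $Z$ be the minimum of $m$ independent copies of $e_1$. By \eqref{e:sand}, $\Ex D(x)^k\le2\,\Ex Z^k$.
By (E) the ratio $-\log(1-Q(t))/\log(1+t)$ has positive lower limits at $0$ and at $\infty$. As $Q$ is
monotone, the ratio is bounded below by some $c>0$ on $(0,\infty)$. Fix $m_0>k/c$. For $m\ge m_0$,
\[ \Pb(mZ>t)=(1-Q(t/m))^m\le(1+t/m)^{-cm}\le(1+t/m_0)^{-cm_0}. \]
The left-hand side tends to $e^{-\gamma t}$, so $\Ex(mZ)^k\to k!/\gamma^k$ by dominated convergence.
This proves the first claim, and hence $s_n^2=O(n/N^3)=O(\sigma^2)$.

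For $x\in[h,1-h]$, \eqref{e:sand} and \eqref{e:Q} give $\Pb(D(x)\le a/N)\le O(N)\,Q(a/N)\le1/2$ for a small
constant $a>0$. Hence $\Ex D(x)^3\ge a^3/(2N^3)$, and $s_n\asymp\sigma$.

Finally, $D_i$ and $D_{i'}$ are independent if $|x_i-x_{i'}|\ge2h$. Therefore
$\Var(\sum_iD_i^3)=O(n\cdot N\cdot N^{-6})=O(h\sigma^4)$, and Chebyshev's inequality gives the last claim.
\end{proof}

By Markov's inequality $\sum_iD_i^k=O_P(nN^{-k})$. For $k=2,3,4$ this reads
\begin{equation}\label{e:orders}
 \sum_iD_i^2=O_P(\sigma/\sqrt h),\qquad\sum_iD_i^3=O_P(\sigma^2),\qquad\sum_iD_i^4=O_P(\sigma^3\sqrt h).
\end{equation}

\subsection{Central limit theorem}

We use the Berry--Esseen inequality \cite[Section XVI.5]{Fe71}: for independent centred variables $\xi_i$
with $V=\sum_i\Ex\xi_i^2\in(0,\infty)$,
\[ \sup_z\Big|\Pb\Big(\sum_i\xi_i\le z\sqrt V\Big)-\Phi(z)\Big|\le6\,V^{-3/2}\sum_i\Ex|\xi_i|^3. \]

\begin{prop}\label{p:clt}
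If in addition (G) holds, then $T/s_n\to\mathcal N(0,1)$ in distribution.
\end{prop}

\begin{proof}
We have $I_i=\mathbf 1_{\{e_i\le D_i\}}$. With $X_i=2e_iI_i/\gamma$, formula \eqref{e:T} becomes
\begin{equation}\label{e:dec}
 T=\sum_i(D_i^2-X_i)+\Big(1-\frac\gamma{\hat\gamma}\Big)\sum_iX_i
   -\hat\gamma^{-2}\|\Pi(I-\hat\gamma D)\|^2.
\end{equation}
Let $\cE$ be the $\sigma$-field of the even-indexed errors. Given $\cE$, the $D_i$ are constants and the
pairs $(X_i,I_i)$ are independent. By \eqref{e:Q}, for $k\ge1$ the quantity
\[ \Ex\big[e_1^k\mathbf 1_{\{e_1\le t\}}\big]=t^kQ(t)-k\int_0^tu^{k-1}Q(u)\,du \]
equals $\gamma t^{k+1}/(k+1)+O(t^{k+2})$ and is also $O(t^{k+1})$, uniformly in $t\ge0$. Hence
\begin{equation}\label{e:X}
\begin{aligned}
 \Ex[X_i\mid\cE]&=D_i^2+O(D_i^3), & \Ex[X_i^3\mid\cE]&=O(D_i^4),\\
 \Var(X_i\mid\cE)&=\tfrac4{3\gamma}D_i^3+O(D_i^4).
\end{aligned}
\end{equation}
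We treat the three terms of \eqref{e:dec} in turn, using \eqref{e:orders} and the fact that $\sigma\to0$ by (G).

\emph{First term.} Put $\xi_i=\Ex[X_i\mid\cE]-X_i$. By \eqref{e:X} the first term is
$\sum_i\xi_i+O_P(\sigma^2)$. By \eqref{e:X} and Lemma~\ref{l:mom},
\[ V:=\sum_i\Ex[\xi_i^2\mid\cE]=s_n^2(1+o_P(1)),\qquad\sum_i\Ex[|\xi_i|^3\mid\cE]=O_P(\sigma^3\sqrt h). \]
The Berry--Esseen inequality, applied given $\cE$, yields for every $z$
\[ \Pb\Big(\sum_i\xi_i\le zs_n\Bigm|\cE\Big)=\Phi(zs_n/\sqrt V)+O_P(\sqrt h)=\Phi(z)+o_P(1). \]
Taking expectations, we get $\sum_i\xi_i/s_n\to\mathcal N(0,1)$ by bounded convergence.

\emph{Second term.} The first term is $O_P(\sigma)$, so
$\sum_iX_i=\sum_iD_i^2+O_P(\sigma)=O_P(\sigma/\sqrt h)$. By (G) the second term is $o_P(\sigma)$.

\emph{Third term.} Put $p_i=\Ex[I_i\mid\cE]=Q(D_i)$. The diagonal entries of $\Pi$ are nonnegative and
their sum is at most $2$. Conditional independence therefore gives
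\[ \Ex\|\Pi(I-p)\|^2=\sum_i\Pi_{ii}\,\Ex[p_i(1-p_i)]\le2\max_i\Ex p_i=O(1/N)=O(\sigma\sqrt h). \]
Moreover, by \eqref{e:Q} and (G),
\[ \|\Pi(p-\hat\gamma D)\|^2\le\|p-\hat\gamma D\|^2
   \le O\Big(\sum_iD_i^4\Big)+2(\hat\gamma-\gamma)^2\sum_iD_i^2=o_P(\sigma). \]
So the third term is $o_P(\sigma)$ as well. Since $s_n\asymp\sigma$, the proof is complete.
\end{proof}

\subsection{The limiting variance}

For a configuration of points $(u,w)\in(-1,1)\times(0,\infty)$, define its \emph{depth} as the largest $t$
such that some line through $(0,t)$ has no point of the configuration strictly below it. Let $\Delta$ be the
depth of a Poisson process of intensity $1$.

\begin{lemma}\label{l:depth}
We have $\Ex\Delta^3=699/280$. Under (D2), $\Ex(\gamma ND(x)/2)^3\to\Ex\Delta^3$ uniformly in
$x\in[h,1-h]$.
\end{lemma}

\begin{proof}
Fix $t>0$ and put
\[ S_\pm=\min_{(u,w):\ \pm u>0}\frac{w/t-1}{|u|}. \]
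The line $w=t(1+su)$ has no point with $u\ne0$ strictly below it if and only if $-S_-\le s\le S_+$.
So, provided that no point has $u=0$ and $w<t$,
\begin{equation}\label{e:slopes}
 \mbox{the depth is at least }t\quad\Longleftrightarrow\quad S_++S_-\ge0.
\end{equation}

For the Poisson process, $S_+$ and $S_-$ are independent and $\Pb(S_\pm>s)=e^{-tr(s)}$, where
\[ r(s)=\int_0^1(1+su)_+\,du=\begin{cases}1+s/2,&s\ge-1,\\ 1/(2|s|),&s\le-1.\end{cases} \]
Thus $\Pb(\Delta\ge t)=\int_{\mathbb R}t\,r'(s)\,e^{-t(r(s)+r(-s))}\,ds$. The sum $r(s)+r(-s)$ equals $2$
for $|s|\le1$ and $(1+|s|)^2/(2|s|)$ otherwise. Multiplying by $3t^2$ and integrating over $t$, we obtain
\[ \Ex\Delta^3=18\int_{\mathbb R}\frac{r'(s)\,ds}{(r(s)+r(-s))^4}
   =18\Big(\frac1{16}+8\int_1^\infty\frac{s^4+s^2}{(1+s)^8}\,ds\Big). \]
Substituting $1/s$ for $s$ in the part with $s^4$ turns the last integral into
$\int_0^\infty s^2(1+s)^{-8}ds=B(3,5)=1/105$. So $\Ex\Delta^3=9/8+48/35=699/280$.

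Now assume (D2) and take any sequence $x=x(n)\in[h,1-h]$. By the definition of $\hat g$, the variable
$\gamma ND(x)/2$ is the depth of the points
\[ (u_j,w_j)=\big((x_j-x)/h,\ \gamma Ne_j/2\big),\qquad j\mbox{ even},\ |u_j|<1. \]
By \eqref{e:count}, $\frac2N\sum_j\delta_{u_j}$ converges weakly to Lebesgue measure on $[-1,1]$. In
particular only $o(N)$ points have $u_j=0$, so by \eqref{e:Q} the proviso before \eqref{e:slopes} holds with
probability tending to $1$. Again $S_+$ and $S_-$ are independent, and by \eqref{e:Q}, for fixed $s$,
\[ \Pb(S_\pm>s)=\prod_{j:\ \pm u_j>0}\Big(1-\frac{2t}N(1+s|u_j|)_++O(N^{-2})\Big)\longrightarrow e^{-tr(s)}. \]
Hence $S_++S_-$ converges in distribution to its Poisson counterpart, which has a density. By
\eqref{e:slopes}, $\gamma ND(x)/2\to\Delta$ in distribution. The fourth moments are bounded by
Lemma~\ref{l:mom}, so the third moments converge. As the sequence $x(n)$ was arbitrary, the convergence is
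uniform.
\end{proof}

We can now evaluate \eqref{e:A1}. Given $\mathcal P^e$, the $G_l$ are independent. Campbell's formulas for
the mean and variance of a Poisson sum give
\begin{align*}
 \Ex[G_l\mid\mathcal P^e]&=\frac12\int_{l-1}^l\tilde g(x)^2\,dx+\int_{l-1}^l\int_{\tilde g(x)}^0y\,dy\,dx=0,\\
 \Var(G_l\mid\mathcal P^e)&=2\int_{l-1}^l\int_{\tilde g(x)}^0y^2\,dy\,dx=\frac23\int_{l-1}^l|\tilde g(x)|^3\,dx.
\end{align*}
So only the term $l=3$ of \eqref{e:A1} survives. Halving all heights turns intensity $1/2$ into intensity
$1$, so $|\tilde g(x)|$ has the law of $2\Delta$. Therefore
\begin{equation}\label{e:value}
 A_1=\frac{16}3\,\Ex\Delta^3=\frac{466}{35}.
\end{equation}

\subsection{Proof of Theorem \ref{t:1} and Theorem \ref{t:2}}\label{ss:size}

Under (D1), Lemma~\ref{l:mom} with $k=3$ gives
\[ s_n^2\le\frac4{3\gamma}\cdot\frac n2\cdot\frac{12+o(1)}{(\gamma C_xN)^3}
   =\Big(\frac8{C_x^3}+o(1)\Big)\frac{\sigma^2}{\gamma^4}. \]
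Under (D2), the $o(n)$ points outside $[h,1-h]$ contribute $o(\sigma^2)$ to $s_n^2$ by Lemma~\ref{l:mom}.
So Lemma~\ref{l:depth} and \eqref{e:value} give
\[ s_n^2\sim\frac4{3\gamma}\cdot\frac n2\cdot\frac{8\,\Ex\Delta^3}{(\gamma N)^3}=A_1\frac{\sigma^2}{\gamma^4}, \]
and Proposition~\ref{p:clt} yields the limit law in Theorem~\ref{t:2}.

Put $A=8/C_x^3$ for $\varphi_1$ and $A=A_1$ for $\varphi_2$. The test rejects if and only if
\[ \frac{\hat\gamma^2}{\gamma^2}\cdot\frac T{s_n}\ge z_{1-\lambda}\,\kappa_n,\qquad
   \kappa_n=\frac{\sqrt A\,\sigma}{\gamma^2s_n}. \]
The left-hand side converges in distribution to $\mathcal N(0,1)$. In Theorem~\ref{t:1} we have
$\liminf\kappa_n\ge1$ and $z_{1-\lambda}\ge0$. In Theorem~\ref{t:2} we have $\kappa_n\to1$. Both theorems
follow. \qed

\subsection{Consistency}

\begin{proof}[Proof of Theorem \ref{t:3}]
By (D3) every half-window contains two design points, hence an even-indexed one, so $\hat g$ is finite.
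There are three points in the support of $\mu$ over which the graph of $g$ is not collinear. By continuity
they have open neighbourhoods $U_1,U_2,U_3$ with the following property for some $\eta>0$: every affine $f$
satisfies $|f-g|\ge2\eta$ throughout at least one $U_l$. By weak convergence there is $c>0$ such that each
$U_l$ contains at least $cn$ of the points $x_1,x_3,\dots,x_{n-1}$.

Let $B$ be the set of $i\in\{1,3,\dots,n-1\}$ with $I_i=1$ or $|\hat g_i-g(x_i)|>\eta$. Since
$Y_iI_i\ge\hat g_iI_i$, completing the square shows that every summand in \eqref{e:min} is at least
$-\hat\gamma^{-2}$. For $i\notin B$ the summand is $(\hat g_i-f(x_i))^2\ge0$, and this is at least $\eta^2$
if $|f(x_i)-g(x_i)|\ge2\eta$. Hence
\begin{equation}\label{e:low}
 T\ge\eta^2(cn-|B|)-\hat\gamma^{-2}|B|.
\end{equation}

We claim that $\Ex|B|=o(n)$. Fix $k\in\mathbb N$ and $0<\delta<\eta/2$. The differences $x_{i+2k}-x_{i-2k}$,
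$2k<i\le n-2k$, sum to at most $4k$. So for all but $4k+4k/h=o(n)$ indices $i$, both half-windows at $x_i$
contain at least $k$ even-indexed points. For large $n$, $g$ varies by at most $\delta$ on each half-window. For
these $i$, \eqref{e:sand} gives $|\hat g_i-g(x_i)|\le2\delta$ outside an event of probability at most
$2(1-Q(\delta))^k$, and then $i\in B$ forces $e_i\le2\delta$. Thus
\[ \limsup_{n\to\infty}\frac2n\,\Ex|B|\le2(1-Q(\delta))^k+Q(2\delta). \]
Since $Q(\delta)>0=Q(0)$, letting $k\to\infty$ and then $\delta\to0$ proves the claim.

By \eqref{e:low}, $T\ge\eta^2cn-o_P(n)$. Both critical values are $O_P(\sigma)$, and
$\sigma=\sqrt n\,N^{-3/2}=o(n)$.
\end{proof}

\begin{remark}\label{r:ex}
Here is the example announced in Remark~\ref{r:corr}(ii). Let $g(x)=-(x-1/2)_+$, let the errors be uniform
on $[-1,0]$, and let $nh^2\to\infty$. As design take the grid $\frac h2\mathbb Z$, with $0$ repeated until
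$[0,1]$ contains $n$ points. Then (D3) holds with $\mu=\delta_0$. By \eqref{e:T},
$T\le\sum_i\hat g_i^2+(2/\hat\gamma)\sum_iY_iI_i$.

As $\hat g$ is bounded and $\hat g(0)=O_P(1/n)$, the first sum is at most $C/h$ with probability tending to
$1$, for some constant $C$. The second sum has no positive terms. A point $x_i\in(0.1,0.4)$ contributes at most
$-1/4$ if $\epsilon_i\in[-1/2,-1/4]$ and $\epsilon_{i\pm1}<-1/2$. These events have probability $1/16$ and
are $1$-dependent, so the second sum is at most $-c/h$ with probability tending to $1$, for some $c>0$.
Take for $\hat\gamma$ a constant smaller than $2c/C$, which \cite[Theorem 7]{KM20} permits. Then
$T\to-\infty$ in probability and the power of both tests tends to $0$.
\end{remark}

\begin{thebibliography}{9}
\bibitem{Fe71} W.~Feller: \emph{An Introduction to Probability Theory and Its Applications, Vol.~II}.
Second edition, Wiley (1971).
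\bibitem{GMPS99} I.~Gijbels, E.~Mammen, B.~U.~Park and L.~Simar: \emph{On estimation of monotone and
concave frontier functions}. Journal of the American Statistical Association {\bf 94} (1999), 220--228.
\bibitem{HPS98} P.~Hall, B.~U.~Park and S.~E.~Stern: \emph{On polynomial estimators of frontiers and
boundaries}. Journal of Multivariate Analysis {\bf 66} (1998), 71--98.
\bibitem{HvK09} P.~Hall and I.~Van Keilegom: \emph{Nonparametric ``regression'' when errors are positioned
at end-points}. Bernoulli {\bf 15} (2009), 614--633.
\bibitem{JMR14} M.~Jirak, A.~Meister and M.~Rei\ss: \emph{Adaptive function estimation in nonparametric
regression with one-sided errors}. The Annals of Statistics {\bf 42} (2014), 1970--2002.
\bibitem{KM20} J.~Kampf and A.~Meister: \emph{Testing for linearity in boundary regression models with
application to maximal life expectancies}. arXiv:2009.14761 (2020).
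\bibitem{RS17} M.~Rei{\ss} and L.~Selk: \emph{Efficient estimation of functionals in nonparametric boundary
models}. Bernoulli {\bf 23} (2017), 1022--1055.
\bibitem{RW19} M.~Rei{\ss} and M.~Wahl: \emph{Functional estimation and hypothesis testing in nonparametric
boundary models}. Bernoulli {\bf 25} (2019), 2597--2619; arXiv:1708.02854.
\end{thebibliography}

\end{document}
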